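# A SHARP ILL-POSEDNESS THRESHOLD FOR THE ORACLE PROPERTY AT TYPICAL NULL REGIONS IN THE FUNCTIONAL LINEAR MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how ill-posed a functional linear regression can be before ignorance of the null region must reduce pointwise efficiency. We assume Gaussian errors, independent and identically distributed covariate curves with bounded kurtosis, and a Sobolev coefficient function that approaches zero at finite order at finitely many boundary points. Ill-posedness is measured by an index φ: a prediction error of $e^{-\varphi(k)}$ fixes the projection of the coefficient function on polynomials of degree $k$ to within $e^{-k}$. If $\varphi(k)=o\{(k/\log k)^2\}$, a two-stage estimator vanishes on the whole null region with probability tending to one, and it is asymptotically normal without bias elsewhere. Outside a set of boundary locations whose Lebesgue measure tends to zero, its standard error attains a lower bound that applies to every estimator with the same bias control, even one that knows the null region. The condition is sharp. Whenever it fails, there is a Gaussian design with index φ for which no estimator has this property. The condition holds for every stationary covariate with a spectral density. The exceptional set of boundaries cannot be removed in general, but it is empty for Brownian and Matérn covariances.

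**Key words and phrases:** Chebyshev polynomial, efficiency bound, functional linear regression, ill-posed inverse problem, null region, oracle property.

## 1. Introduction

Consider the functional linear regression model

$$Y_i=\int_0^1X_i(t)\beta(t)\,dt+e_i,\qquad i=1,\dots,n,\tag{1.1}$$

where the $X_i$ are independent copies of a process $X$, and the errors $e_i\sim N(0,1)$ are independent of each other and of the curves. The coefficient function β vanishes on an unknown union of intervals $\mathcal T$, the null region. An estimator has the oracle property if it is zero on $\mathcal T$ with probability tending to one, and is as accurate on $S=[0,1]\setminus\mathcal T$ as if $\mathcal T$ were known.

James, Wang, and Zhu (2009) treated the search for $\mathcal T$ as a variable selection problem. Zhou, Wang, and Wang (2013), the work closest to this one, combined the Dantzig selector with a group SCAD refinement and gave an oracle property in their Theorem 2. Lin et al. (2017) replaced the two stages by a single functional SCAD penalty. Hall and Hooker (2016) and Guan, Lin, and Cao (2020) studied truncated models. Huang and Wang (2022) obtained a convergence rate for the length of an estimated null region. Cao et al. (2026) considered several functional covariates, and Zhu et al. (2026) proved region selection consistency for a Bayesian neural network. Without a null region, pointwise estimation was studied by Johannes and Schenk (2012), and confidence bands by Imaizumi and Kato (2019). To our knowledge, it has not been determined for which designs the best estimator that knows $\mathcal T$ can be matched.

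The theorem of Zhou, Wang, and Wang (2013) concerns well-posed designs. Their condition $A_8$ requires the matrix with entries $n^{-1}\sum_i\langle X_i,B_j\rangle\langle X_i,B_l\rangle$ to have all eigenvalues of order $1/k$, where the $B_j$ are B-splines on $k$ evenly spaced knots. The Cauchy–Schwarz inequality gives

$$\sum_j\langle X_i,B_j\rangle^2\le\sum_j\int X_i^2B_j\int B_j\le \frac Ck\int X_i^2 .$$

The condition therefore forces $n^{-1}\sum_i\int X_i^2$ to grow at least like $k$, which excludes samples from any fixed square integrable process. For such samples the problem is ill-posed. A thin layer of $\mathcal T$ that is wrongly kept in the model can then greatly inflate the variance at distant points.

In this paper we prove an oracle property for ill-posed designs and find its exact limit. The benchmark is an efficiency bound over all estimators that know $\mathcal T$ and meet a bias constraint. Under the conditions in the Appendix, the bound can be attained at all but a vanishing fraction of boundary locations, for every design with index φ, if and only if

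$$\varphi(k)=o\{(k/\log k)^2\}.\tag{1.2}$$

This allows faster than exponential ill-posedness, and it includes the squared exponential covariance. Unlike Zhou, Wang, and Wang (2013), we assume that β approaches zero at some finite, unknown order. One square integrable derivative suffices, where they assume three bounded ones.

Two facts lead to (1.2). First, $k$ moments of β locate the boundary of $\mathcal T$ to within about $(\log k/k)^2$. Second, the logarithm of the efficiency bound is monotone in the region and has range at most $\log n$, so a boundary error of $o(1/\log n)$ is harmless at most locations.

Several tools are borrowed. The two-stage plan is that of Zhou, Wang, and Wang (2013), and the first stage uses a constraint modeled on Candes and Tao (2007). The weights in the second stage and the efficiency bound follow Donoho (1994) and Low (1995); see also Armstrong and Kolesár (2018). The scale $(\log k/k)^2$ of Chebyshev polynomials is familiar from the Lanczos method (Kuczyński and Woźniakowski (1992)), and grid shifting from Hochbaum and Maass (1985). Our lower bound combines moment matching, as in Wu and Yang (2019), with an obstruction to adaptation of the kind studied by Lepski (1990) and Cai and Low (2005).

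Section 2 defines the estimator. Section 3 states the oracle property and its converse, and Section 4 treats common covariance models. Section 5 has concluding remarks. The assumptions and all proofs are in the Appendix.

## 2. Estimation of the Coefficient Function and Its Null Region

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the inner product and norm of $L^2[0,1]$. Fix an integer $r\ge1$, and let $H$ be the Sobolev space with $\|f\|_H^2=\sum_{j=0}^r\|f^{(j)}\|_2^2$. For $A\subseteq[0,1]$, let $H_A$ consist of the $f\in H$ that vanish outside $A$, and let $A^\delta$ be the set of points of $[0,1]$ within distance δ of $A$. We write $|\cdot|$ for the Euclidean norm of a vector and for the Lebesgue measure of a set.

Let $Q(f)=E\langle X,f\rangle^2$, and let $P_k$ be the $L^2$ projection on polynomials of degree at most $k$. An *index* is a nondecreasing sequence with $\varphi(k)\ge4k$. We say that $X$ *has index* φ if, for all large $k$,

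$$\|f\|_H\le1\ \text{ and }\ Q(f)\le e^{-\varphi(k)}\quad\Longrightarrow\quad\|P_kf\|_2\le e^{-k}.\tag{2.1}$$

For example, the bound $Q(f)\ge\lambda_k\|P_kf\|_2^2$ gives (2.1) whenever $\varphi(k)\ge2k+\log(1/\lambda_k)$. The condition is one-sided: it is preserved when an independent centered process is added to $X$.

### 2.1. Initial estimate of the null region

Define the set of functions compatible with the data by

$$\mathcal C_n=\Big\{f\in H:\ \|f\|_H\le\log n,\ \ \Big\|\frac1n\sum_{i=1}^n(Y_i-\langle X_i,f\rangle)X_i\Big\|_2\le n^{-1/3}\Big\}.$$

Let $g_n\to0$ be a window length. A closed interval $I\subseteq[0,1]$ of length $g_n$ is *accepted* if some $f\in\mathcal C_n$ vanishes on $I$. This is a convex feasibility problem. The estimate $\hat{\mathcal T}$ is the union of the accepted intervals.

### 2.2. Region adjustment and function estimation

Draw $U$ uniformly from $[0,1]$, independently of the data. Cut $[0,1]$ into cells at the points $(j+U)\delta_n$, $j\in\mathbb Z$. Let $\hat S$ be the union of the cells that meet $[0,1]\setminus\hat{\mathcal T}$. With probability tending to one, this rounding makes $\hat S$ equal to a set that does not depend on the data, so the whole sample can be used again.

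For a set $A$, a point $t$, and weights $w\in\mathbb R^n$, the maximal bias is

$$b_{A,t}(w)=\sup\Big\{\Big|\sum_iw_i\langle X_i,f\rangle-f(t)\Big|:\ f\in H_A,\ \|f\|_H\le1\Big\}.$$

Let $M_n\to\infty$ be an undersmoothing factor, which may diverge arbitrarily slowly. We take a measurable choice

$$w(A,t)\in\arg\min\{|w|:\ M_nb_{A,t}(w)\le|w|\},\tag{2.2}$$

with $w(A,t)=0$ if the constraint cannot be met. The estimator and its standard error are

$$\hat\beta(t)=1\{t\notin\hat{\mathcal T}\}\sum_{i=1}^nw_i(\hat S,t)Y_i,\qquad\hat s(t)=|w(\hat S,t)|.$$

The weights of the least squares estimator on $H_A$ with penalty $\lambda\|f\|_H^2$ minimize $|w|^2+b_{A,t}^2(w)/\lambda$. They therefore solve (2.2) whenever λ makes the constraint an equality.

If $\varphi(k)=O(k^{2-\epsilon})$ for some $\epsilon>0$, one may use $g_n=1/\log\log n$ and $\delta_n=g_n/\log n$. No further knowledge of the design is then needed.

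## 3. Oracle Property

The benchmark for an estimator that knows the non-null region is $\sigma_n(S,t)$, where

$$\sigma_n(A,t)=\sup_{0\ne f\in H_A}\frac{|f(t)|}{\{nQ(f)\}^{1/2}+\|f\|_H/M_n}.\tag{3.1}$$

The following version of the bound of Low (1995) justifies this choice.

**Proposition 1.** *Assume $A_2$. Let $\hat\vartheta$ be any estimator, possibly nonlinear and possibly depending on $S$ and on the law of $X$. Suppose that*

$$\mathrm{sd}_f(\hat\vartheta)\le s\quad\text{and}\quad|E_f\hat\vartheta-f(t)|\le s\|f\|_H/M_n$$

*for all $f$ in some ball of $H_S$ centered at zero. Then $s\ge\sigma_n(S,t)$.*

Condition $A_4$ in the Appendix is (1.2) together with a choice of tuning parameters. Condition $A_5$ describes polynomially ill-posed designs. Each specifies a sequence $\rho_n=o(\delta_n)$, which is the accuracy of the first stage.

**Theorem 1.** *Assume $A_1$, $A_2$, and either $A_4$ or $A_5$. There is a constant $C$ such that, with probability tending to one,*

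$$\mathcal T\subseteq\hat{\mathcal T}\subseteq\mathcal T^{C\rho_n}.$$

To describe typical null regions, fix a non-null region and a point $t$ in it. Let each endpoint of the region that lies in $(0,1)$ vary over a closed interval. These intervals are taken to be disjoint, to lie in $(0,1)$, and to avoid $t$. We call the resulting family $\{S_\theta:\theta\in\Theta\}$ a *box of regions* around $t$, where θ is the vector of endpoints.

**Theorem 2.** *Assume $A_1$–$A_3$, and either $A_4$ or $A_5$.*

(i) *With probability tending to one, $\hat\beta(t)=0$ for all $t\in\mathcal T$.*

(ii) *For every $t\in S$, we have $\{\hat\beta(t)-\beta(t)\}/\hat s(t)\xrightarrow{\mathcal D}N(0,1)$ and*

$$\{1-o_p(1)\}\,\sigma_n(S,t)\le\hat s(t)\le\{1+o_p(1)\}\,\sigma_n(S^{\delta_n},t).$$

(iii) *For every box of regions around $t$, there are nonrandom sets $E_n\subseteq\Theta$ with $|E_n|=O\{(\delta_n\log n)^{1/2}\}\to0$ such that*

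$$\frac{\hat\beta(t)-\beta(t)}{\sigma_n(S,t)}\xrightarrow{\mathcal D}N(0,1).\tag{3.2}$$

*The convergence is uniform over all β that satisfy $A_1$ with common constants and have $S=S_\theta$ for some $\theta\in\Theta\setminus E_n$.*

(iv) *Under $A_5$, for Lebesgue almost every θ in such a box, (3.2) holds for every fixed β that satisfies $A_1$ and has $S=S_\theta$.*

We now turn to the converse. Let $t_0=1/4$. Given a distribution π on $[1/2,3/4]$ and functions $\beta_\tau$ with null regions $[\tau,1]$, put

$$\Pi_n(z)=\sup_{\hat\vartheta}\int P_{\beta_\tau}\big\{|\hat\vartheta-\beta_\tau(t_0)|\le z\,\sigma_n([0,\tau),t_0)\big\}\,d\pi(\tau).$$

The supremum is over all estimators. They may be randomized, and they may use π, the family $\{\beta_\tau\}$, and the law of $X$. If π is uniform and the conditions of Theorem 2 hold with common constants, part (iii) gives $\liminf_n\Pi_n(z)\ge P\{|N(0,1)|\le z\}$.

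**Theorem 3.** *Assume $A_3$. Let φ be an index, and put $\Lambda=\limsup_k\varphi(k)(\log k/k)^2$. In each case below there are a centered Gaussian $X$ with index φ, a distribution π, and functions $\beta_\tau$ with null regions $[\tau,1]$ that satisfy $A_1$ with common constants, for which the stated conclusion holds.*

(i) *If $\Lambda>0$ and $z,\epsilon>0$ are given, then π is uniform and $\liminf_n\Pi_n(z)\le\epsilon$.*

(ii) *If $\Lambda=\infty$, then π is uniform and $\liminf_n\Pi_n(z)=0$ for every $z$.*

(iii) *If φ is arbitrary, then π has no atoms and $\liminf_n\Pi_n(z)=0$ for every $z$.*

By part (i), condition (1.2) is necessary for Theorem 2 (iii) to hold over all designs with index φ, whatever the estimator. By part (ii), even the oracle rate is lost strictly beyond the threshold. Part (iii) shows that no condition on the index can remove the exceptional boundaries.

## 4. Common Covariance Models

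The index is easy to bound in standard models, and in several of them there are no exceptional boundaries. A Matérn covariance has spectral density proportional to $(c_1^2+\xi^2)^{-\nu}$, with $c_1>0$ and $\nu>1/2$.

**Proposition 2.** *Assume $A_1$–$A_3$, and let $X$ be centered.*

(i) *If $X$ has the Brownian or a Matérn covariance, then the inequality in $A_5$ holds. With the tuning in $A_5$, (3.2) holds for every null region and every $t\in S$.*

(ii) *If $X$ is stationary and its spectral measure has a nonzero absolutely continuous part, then $X$ has an index of order $k\log k$. Theorem 2 (i)–(iii) therefore applies with the tuning in $A_4$.*

(iii) *Suppose, in addition to the conditions of (ii), that the spectral measure has a density that is nonincreasing in $|\xi|$. If $S$ is an interval with closure in $(0,1)$, then (3.2) holds for every $t\in S$.*

Parts (ii) and (iii) include the squared exponential, Cauchy, and sinc covariances.

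## 5. Concluding Remarks

The oracle property at typical null regions survives far beyond the well-posed setting, and it ends at $\varphi(k)\asymp(k/\log k)^2$. The threshold depends neither on the smoothness $r$ nor on the number of null intervals. It is a worst-case statement over designs with a given index and over finite orders of vanishing. A particular design beyond the threshold may still admit an efficient estimator.

The results are asymptotic, and the inference is pointwise in $t$. They concern one fully observed covariate with a fixed law, so they do not cover arrays of curves that become rougher with $n$. We do not claim that $\hat\beta$ is smooth in $t$, and we have not studied its finite sample behavior.

## Appendix: Assumptions and Technical Details

### A.1. Notation and assumptions

$A_1$: There are $c_0,\gamma>0$ and points $0=a_0<\dots<a_J=1$ such that $\|\beta\|_H\le1/c_0$ and $a_j-a_{j-1}\ge c_0$. On each $(a_{j-1},a_j)$, either $\beta\equiv0$ or $|\beta(t)|\ge c_0\min(t-a_{j-1},a_j-t)^\gamma$. The null region $\mathcal T$ is the union of the closures of the intervals of the first kind.

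$A_2$: Model (1.1) holds, $E\|X\|_2^2<\infty$, and $E\langle X,f\rangle^4\le CQ(f)^2$ for all $f\in L^2$.

$A_3$: For large $n$, $M_n$ increases to infinity and $M_n/\log\log n$ is nonincreasing.

$A_4$: $X$ has an index φ satisfying (1.2). With

$$K_n=\max\{k:\varphi(k)\le(\log n)/4\},\qquad\rho_n=\frac{(\log K_n)^2}{g_nK_n^2},$$

we have $\delta_n\le g_n\to0$, $\rho_n/\delta_n\to0$, and $\delta_n\log n\to0$.

$A_5$: For some $\alpha>0$, $\|f\|_2\le CQ(f)^\alpha$ whenever $\|f\|_H\le1$. The tuning is $g_n=1/\log\log n$ and $\delta_n=(\log n)^{-3}$. We put $\rho_n=n^{-\alpha/(5\gamma+3)}$.

The tuning in $A_4$ always exists under (1.2). Indeed, $\log n<4\varphi(K_n+1)$ implies $h_n:=(\log K_n/K_n)^2\log n\to0$, and one can take $g_n=h_n^{1/3}$ and $\delta_n=g_n/\log n$. In particular, $\log n\le K_n^2$ for large $n$. Condition $A_5$ gives an index of order $k$. Expanding $X$ in an orthonormal basis shows that $A_2$ implies $E\|X\|_2^4<\infty$.

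These conditions also give $\sigma_n(A,t)\to0$. To see this, let $\|f\|_H=1$. If $Q(f)>n^{-1/4}$, the ratio in (3.1) is $O(n^{-3/8})$. Otherwise, (2.1) and the Jackson bound $\|f-P_kf\|_2\le C/k$ give $\|f\|_\infty^2\le C\|f\|_2\le C/K_n$. The ratio is then $O(M_nK_n^{-1/2})$.

We use three facts about polynomials; see Borwein and Erdélyi (1995). First, the Chebyshev polynomial $T_l$ is bounded by one on $[-1,1]$, and $T_l(1+2x)=\cosh(2l\,\mathrm{arcsinh}\sqrt x)$ for $x\ge0$. Hence

$$T_l(1+2x)\le e^{2l\sqrt x}\ \ (x\ge0),\qquad T_l(1+2x)\ge\tfrac12e^{l\sqrt x}\ \ (0\le x\le1).\tag{A.1}$$

Second, a real polynomial $P$ of degree at most $l$ satisfies $|P(y)|\le T_l(y)\max_{[-1,1]}|P|$ for $y\ge1$. Third, it satisfies the Remez inequality $\sup_I|P|\le(4|I|/|E|)^l\sup_E|P|$ for every measurable subset $E$ of positive measure in an interval $I$.

### A.2. Proof of Proposition 1

Let $f_1,f_2$ lie in the ball, with data densities $p_1,p_2$, and let $\Delta=E_{f_1}\hat\vartheta-E_{f_2}\hat\vartheta$. We have

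$$\int(\sqrt{p_1}-\sqrt{p_2})^2=2-2E\exp\Big\{-\frac18\sum_i\langle X_i,f_1-f_2\rangle^2\Big\}\le\frac n4Q(f_1-f_2).$$

Center $\hat\vartheta$ at the midpoint of its two means. The Cauchy–Schwarz inequality then gives $\Delta^2\le(4s^2+\Delta^2)\,nQ(f_1-f_2)/4$. Apply this along finer and finer partitions of the segment from $0$ to $f$. Since $E_0\hat\vartheta=0$, we obtain $|E_f\hat\vartheta|\le s\{nQ(f)\}^{1/2}$. Thus

$$|f(t)|\le s\big[\{nQ(f)\}^{1/2}+\|f\|_H/M_n\big]$$

on the ball, and by homogeneity on all of $H_S$. ∎

### A.3. Proof of Theorem 1

Let $\Gamma=E(X\otimes X)$, and let $\hat\Gamma$ be its sample version. By $A_2$ and Markov's inequality, with probability tending to one,

$$\Big\|n^{-1}\sum_ie_iX_i\Big\|_2\le n^{-1/3}\quad\text{and}\quad\|\hat\Gamma-\Gamma\|\le n^{-1/3}.$$

We work on this event, with $n$ large. Then $\beta\in\mathcal C_n$, so every window inside $\mathcal T$ is accepted. Since $g_n<c_0$, we get $\mathcal T\subseteq\hat{\mathcal T}$.

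Let $I=[x,x+g_n]$ be accepted, and let $f\in\mathcal C_n$ vanish on $I$. The function $h=(\beta-f)/(2\log n)$ has $\|h\|_H\le1$ and $\|\hat\Gamma h\|_2\le n^{-1/3}$. Therefore

$$Q(h)\le2n^{-1/3}\le n^{-1/4}.\tag{A.2}$$

Put $\ell=|I\cap S|$. Remove from $I\cap S$ the points within $\ell/(4J+12)$ of some $a_j$ or of an endpoint of $I$. The remaining set $I_0$ has measure at least $\ell/2$, and $|\beta|\ge c\ell^\gamma$ on it. We show that $\ell\le C\rho_n$.

Under $A_5$, (A.2) gives $c\ell^{\gamma+1/2}\le\|\beta-f\|_2\le Cn^{-\alpha/4}\log n$, which suffices.

Under $A_4$, write $K=K_n$. By (2.1) and (A.2), $\|P_Kh\|_2\le e^{-K}$. The sign of β is constant on each $(a_{j-1},a_j)$. Hence there is a polynomial $q$, equal up to sign to a product of distinct factors $t-a_j$ with $0<j<J$, such that $q\beta\ge0$. Put $l=\lfloor K/3\rfloor$ and

$$\psi(t)=q(t)\,T_l\{1+2(t-x)(x+g_n-t)\}.$$

Its degree is at most $K$. Outside $I$ the argument of $T_l$ lies in $[-1,1]$, so $|\psi|\le1$ there. On $I$, (A.1) gives $|\psi|\le e^l$. Since $f=0$ on $I$,

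$$\int_I\psi\beta=2\log n\Big\{\langle\psi,P_Kh\rangle-\int_{[0,1]\setminus I}\psi h\Big\}\le4\log n\le4K^2.$$

The integrand on the left is nonnegative. On $I_0$ we have $|q|\ge c\ell^J$ and $(t-x)(x+g_n-t)\ge c\ell g_n$. The lower bound in (A.1) therefore gives

$$c\,\ell^{\gamma+J+1}\exp\{cK(\ell g_n)^{1/2}\}\le4K^2.$$

Either $\ell\le K^{-2}$, or this inequality implies $K(\ell g_n)^{1/2}\le C\log K$. In both cases $\ell\le C\rho_n$.

Finally, every $t\in I$ satisfies $\min\{g_n,\mathrm{dist}(t,\mathcal T)\}\le\ell$. As $\rho_n=o(g_n)$, it follows that $I\subseteq\mathcal T^{C\rho_n}$. All bounds depend on β only through the constants in $A_1$. ∎

### A.4. Proof of Theorem 2

**Lemma 1.** *Assume $A_2$ and $A_3$. With probability tending to one, (2.2) is feasible for all $(A,t)$ with $\sigma_n(A,t)>0$. Moreover, $|w(A,t)|/\sigma_n(A,t)\to1$ in probability, uniformly over these pairs.*

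**Proof.** We first compare $Q$ with $Q_n(f)=n^{-1}\sum_i\langle X_i,f\rangle^2$, using the effective dimension as in Caponnetto and De Vito (2007). Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the form $Q$ on $H$, and put $\zeta=1/(nM_n^2)$.

The functions with mean zero on each of $d$ equal subintervals form a subspace of codimension $d$, on which $\|f\|_2\le\|f\|_H/d$. The trace of $Q$ on this subspace is at most $E\|X\|_2^2/d^2$, and it bounds $\sum_{j>d}\lambda_j$ from above. Thus

$$\sum_j\frac{\lambda_j}{\lambda_j+\zeta}\le\min_d\Big(d+\frac C{\zeta d^2}\Big)\le C\zeta^{-1/3}.$$

Let Δ be the Hilbert–Schmidt norm of $Q_n-Q$ relative to the form $Q+\zeta\|\cdot\|_H^2$. Computing in an eigenbasis and using $A_2$ gives $E\Delta^2\le Cn^{-1}\zeta^{-2/3}\to0$. Also,

$$\big|\{nQ_n(f)\}^{1/2}-\{nQ(f)\}^{1/2}\big|\le\Delta^{1/2}\big[\{nQ(f)\}^{1/2}+\|f\|_H/M_n\big].$$

Let $\tilde\sigma$ denote (3.1) with $Q_n$ in place of $Q$. Then $\tilde\sigma/\sigma_n(A,t)\to1$ in probability, uniformly.

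If $w$ is feasible, then $|f(t)|\le|w|[\{nQ_n(f)\}^{1/2}+\|f\|_H/M_n]$ on $H_A$. Hence $|w|\ge\tilde\sigma$.

For the reverse bound, give $\mathbb R^n\times H_A$ the norm $|y|+\|f\|_H/M_n$. On the subspace where $y_i=\langle X_i,f\rangle$ for all $i$, the functional $(y,f)\mapsto f(t)$ has norm $\tilde\sigma$. A Hahn–Banach extension supplies $w_1$ with $|w_1|\le\tilde\sigma$ and $M_nb_{A,t}(w_1)\le\tilde\sigma$.

Choose a unit vector $w_0$ with $w_0^Tw_1\ge0$ such that $\sum_iw_{0i}X_i$ has mean zero on each of $n-1$ equal subintervals. Then

$$M_n\Big|\sum_iw_{0i}\langle X_i,f\rangle\Big|\le\epsilon\|f\|_H,\qquad\epsilon=\frac{M_n}{n-1}\Big(\sum_i\|X_i\|_2^2\Big)^{1/2}=o_p(1).$$

When $\epsilon<1$, choose $x\ge0$ so that $w=w_1+xw_0$ has norm $\tilde\sigma/(1-\epsilon)$. Since $x\le|w|$, we have $M_nb_{A,t}(w)\le\tilde\sigma+\epsilon|w|=|w|$. Thus $w$ is feasible, and $\tilde\sigma\le|w(A,t)|\le\tilde\sigma/(1-\epsilon)$. ∎

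Part (i) of Theorem 2 follows from Theorem 1.

For part (ii), let $S_U$ be the union of the cells that meet $S$, so that $S\subseteq S_U\subseteq S^{\delta_n}$. Put $\rho=C\rho_n$, with $C$ as in Theorem 1. The probability that a grid point lies within $2\rho$ of some $a_j$ is $O(\rho_n/\delta_n)=o(1)$. Suppose that no grid point does, and that the inclusions of Theorem 1 hold. Then $\hat S\subseteq S_U$.

Conversely, suppose that a cell contains a point of $S$. If this point is farther than ρ from $\mathcal T$, it lies outside $\hat{\mathcal T}$. Otherwise the cell contains $[a_j-2\rho,a_j+2\rho]$ for some endpoint $a_j\in(0,1)$ of $\mathcal T$, and one end of this interval lies outside $\hat{\mathcal T}$. In both cases the cell belongs to $\hat S$. Hence $P(\hat S=S_U)\to1$.

Fix $t\in S$ and let $w=w(S_U,t)$. With probability tending to one, $t\notin\hat{\mathcal T}$, the vector $w$ is feasible and nonzero, and

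$$\Big|\frac{\hat\beta(t)-\beta(t)}{\hat s(t)}-\frac{\sum_iw_ie_i}{|w|}\Big|\le\frac{\|\beta\|_H}{M_n}.$$

Here we used $\beta\in H_{S_U}$. The vector $w$ depends only on $U$ and the curves, so $\sum_iw_ie_i/|w|$ is conditionally $N(0,1)$. This gives the normal limit. The bounds on $\hat s(t)$ follow from Lemma 1, because $\sigma_n(A,t)$ is monotone in $A$. This proves part (ii), uniformly over β with common constants in $A_1$ and with $\mathrm{dist}(t,\mathcal T)$ bounded below.

For part (iii), let $F_n(\theta)=\log\sigma_n(S_\theta,t)$. Let the vector $\mathbf s$ have entry $1$ at right endpoints and $-1$ at left endpoints. For small δ, we have $\log\sigma_n(S_\theta^\delta,t)=F_n(\theta+\delta\mathbf s)\ge F_n(\theta)$. The function $F_n$ is monotone in each coordinate, and hence Lebesgue measurable.

On a slightly enlarged box, all the regions contain a fixed neighborhood of $t$. A fixed bump function supported there gives $\sigma_n\ge cn^{-1/2}$. The inequality $\|f\|_\infty\le2\|f\|_H$ gives $\sigma_n\le2M_n$. The oscillation of $F_n$ is therefore at most $\log n$ for large $n$. By translation invariance of Lebesgue measure,

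$$\int_\Theta\{F_n(\theta+\delta_n\mathbf s)-F_n(\theta)\}\,d\theta\le|(\Theta+\delta_n\mathbf s)\setminus\Theta|\,\log n\le C\delta_n\log n.\tag{A.3}$$

Let $E_n$ be the set where the integrand exceeds $(\delta_n\log n)^{1/2}$. Markov's inequality gives the stated bound on $|E_n|$. Outside $E_n$, the ratio $\sigma_n(S_\theta^{\delta_n},t)/\sigma_n(S_\theta,t)$ tends to one uniformly. Part (iii) now follows from part (ii).

For part (iv), put $n_j=\lceil\exp(j^{2/3})\rceil$. Under $A_5$, the right side of (A.3) at $n_j$ is $O(j^{-4/3})$, which is summable. Hence $F_{n_j}(\theta+\delta_{n_j}\mathbf s)-F_{n_j}(\theta)\to0$ for almost every θ. For $n_j\le n<n_{j+1}$ we have $\delta_n\le\delta_{n_j}$. Also $n/n_j\to1$ and $M_n/M_{n_j}\to1$, so $\sup|F_n-F_{n_j}|\to0$. The integrand in (A.3) thus tends to zero along the full sequence for almost every θ, and part (ii) completes the proof. ∎

### A.5. Proof of Theorem 3

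We add to a smooth process a sequence of components. Each component measures $\beta(t_0)$ accurately, provided that β vanishes near a particular point. The oracle knows which components it can use, while the data do not reveal this.

**Step 1: Scales.** Put $p=r+1$ and $D=4p+1$. The construction uses a constant $\kappa\ge1$, numbers $B_m\ge1$, and powers of two $R_m\ge2$. In cases (ii) and (iii), take $\kappa=1$, $B_m=m$, and $R_m=2^{m^3}$. In case (i), take $B_m=8z+4$, a constant $R_m=R$ specified in Step 5, and then κ so large that $400DR/\kappa^2<\Lambda$.

We choose integers $k_1<k_2<\cdots$ successively. Given $k_m$, put

$$\omega_m=\exp\{\varphi(k_m)/(2D)\},\qquad n_m=\lfloor\omega_m^D\rfloor,\qquad\epsilon_m=k_m^{-\kappa-1}.$$

Let $d_m$ be the largest integer power of two not exceeding $\{\kappa\log k_m/(10k_m)\}^2$. Set $n_0=\epsilon_0=d_0=1$.

Note that $\omega_m\ge e^{2k_m/D}$ outgrows every power of $k_m$. Below, "for large $k_m$" denotes a requirement on $k_m$ that depends only on the constants above and on the earlier levels. We impose all such requirements, starting with

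$$d_m\le\min(1/4,1/k_m),\qquad d_{m+1}\le\frac{d_m}{2R_m},\qquad\frac1{k_m}\le\frac{\epsilon_{m-1}}2,\qquad\omega_m\ge\max\Big(2^mn_{m-1},\frac{4R_m}{d_m}\Big).$$

These imply $\sum_m1/k_m\le1$ and $\sum_{l>m}1/\omega_l\le1/n_m$.

A *cell* of level $m$ is an interval $[x,x+d_m)$, and it is divided into $R_m$ equal *subcells*. In cases (i) and (ii), the cells of each level partition $[1/2,3/4)$. In case (iii), the only cell of level one is $[1/2,1/2+d_1)$, and the cells of level $m+1$ are the initial segments of length $d_{m+1}$ of the subcells of level $m$.

Let π give equal mass to all subcells of each level. It is uniform in cases (i) and (ii), and it has no atoms in case (iii).

Let $N_m$ be the number of subcells of level $m$. In cases (i) and (ii), $N_m\le50R_m\{k_m/(\kappa\log k_m)\}^2$. In case (iii), $N_m=R_1\cdots R_m$. In every case there are arbitrarily large $k_m$ with $N_m\le\varphi(k_m)/(8D)$. We choose $k_m$ among these, so that

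$$2^{N_m}\le\omega_m^{1/4}.\tag{A.4}$$

**Step 2: The design.** Fix a smooth function $u$ supported in $(-1,1)$, with $u=1$ on $[-1/2,1/2]$ and $\int t^ju(t)\,dt=0$ for $0\le j<D$.

At level $m$, write $\omega=\omega_m$ and $u_x(t)=u\{\omega(t-x)\}$. Let $x_1<\dots<x_{N_m}$ be the midpoints of the subcells, and put $x_{N_m+1}=7/8$. The functions $u_{t_0},u_{x_1},u_{x_2},\dots$ have disjoint supports. For $1\le i\le N_m+1$, define

$$\ell_i(f)=\omega^{2p}\int_{t_0}^{t_0+\omega^{-2p}}f-\frac{\langle f,u_{x_i}\rangle}{\|u_{x_i}\|_2^2},\qquad\eta_{m,i}=2^i\omega^{-p+1/4}.$$

Then $\sum_i\eta_{m,i}^{-2}\le\omega^{2p-1/2}$. By (A.4), $\eta_{m,i}\le\omega^{-p+1/2}$ for $i\le N_m$. Since polynomials are dense in $L^2$, there are polynomials $\psi_{m,i}$ with

$$|\langle f,\psi_{m,i}\rangle-\ell_i(f)|\le\omega^{-p}\|f\|_2,\qquad\|\psi_{m,i}\|_2\le3\omega^p.\tag{A.5}$$

We require $k_m$ to exceed $p+1$ and the degrees of all $\psi_{l,i}$ with $l<m$.

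Let $L_j$ be the orthonormal Legendre polynomials on $[0,1]$. With independent standard normal coefficients, put $X=\sum_{m\ge0}X^{(m)}$, where

$$X^{(0)}=\sum_{j\ge0}e^{-\varphi(j)/4}\xi_jL_j,\qquad X^{(m)}=n_m^{-1/2}\sum_i\xi_{m,i}\,\psi_{m,i}/\eta_{m,i}\quad(m\ge1).$$

Write $Q=\sum_{m\ge0}Q^{(m)}$ accordingly. For large $k_m$,

$$E\|X^{(m)}\|_2^2\le9\omega_m^{4p-1/2}/n_m\le1/\omega_m.\tag{A.6}$$

Hence $E\|X\|_2^2\le3$. Since $Q(f)\ge e^{-\varphi(k)/2}\|P_kf\|_2^2$ and $\varphi(k)\ge4k$, the process $X$ has index φ.

Suppose that τ lies in the $i$th subcell of level $m$, and let $f\in H_{[0,\tau)}$. Then $\langle f,u_{x_{i+1}}\rangle=0$. Using $|f(t)-f(t_0)|\le|t-t_0|^{1/2}\|f\|_H$ and (A.5), we get

$$|f(t_0)|\le|\langle f,\psi_{m,i+1}\rangle|+2\omega^{-p}\|f\|_H\le\eta_{m,i+1}\{n_mQ(f)\}^{1/2}+2\omega^{-p}\|f\|_H.$$

By $A_3$, $M_{n_m}\le\omega^{1/4}$ for large $k_m$. Consequently,

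$$\sigma_{n_m}([0,\tau),t_0)\le2\eta_{m,i}.\tag{A.7}$$

**Step 3: The coefficient functions.** Let $\tau_m$ be the left endpoint of the cell of level $m$ that contains τ. Thus $\tau_m\le\tau_{m+1}\le\tau<\tau_m+d_m$. The interval $[1/3,\tau_m]$ has length at least $1/6$. By the extremal property of $T_l$ and (A.1), every polynomial $P$ of degree at most $2k_m$ satisfies

$$|P(\tau_{m+1})|\le T_{2k_m}(1+12d_m)\max_{[1/3,\tau_m]}|P|\le k_m^\kappa\max_{[1/3,\tau_m]}|P|.$$

By the Hahn–Banach and Riesz theorems, there is a signed measure $\mu_m$ on $[1/3,\tau_m]$, of total variation at most $k_m^\kappa$, with $P(\tau_{m+1})=\int P\,d\mu_m$ for all such $P$. We fix one such measure for each value of $\tau_{m+1}$.

Put $v_x(t)=(x-t)_+^p$ and

$$G_m=\epsilon_m\Big\{v_{\tau_{m+1}}-\int v_x\,d\mu_m(x)\Big\}.$$

The moment $\int_0^1t^jv_x(t)\,dt$ is a multiple of $x^{j+p+1}$, so $P_{k_m}G_m=0$. For $t\le1/3\le x$, $v_x(t)$ is a polynomial in $x$, so $G_m=0$ on $[0,1/3]$. The $C^r$ norm of $G_m$ and the Lipschitz constant of $G_m^{(r)}$ are at most $C/k_m$, where $C$ depends only on $r$.

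With $i$ the number of the subcell of level $m$ that contains τ, put

$$W_m=B_m\eta_{m,i}\Big(u_{t_0}+\sum_{j<i}u_{x_j}\Big).$$

For large $k_m$, its $C^r$ norm is at most $CB_m\omega_m^{-1/2}\le2^{-m}$, and $\|W_m\|_\infty\le1/\omega_m$. Define

$$\beta_\tau=v_{\tau_1}+\sum_{m\ge1}(G_m+W_m).$$

These functions are bounded in $C^r$, depend measurably on τ, and vanish on $[\tau,1]$.

To verify $A_1$, let $t<\tau$, $y=(\tau-t)/2$, and $\gamma=p+\kappa+1$. Since $\epsilon_m|\int v_x\,d\mu_m|\le\epsilon_{m-1}v_{\tau_m}/2$,

$$v_{\tau_1}(t)+\sum_{m\ge1}G_m(t)\ge\frac12\sum_{m\ge0}\epsilon_mv_{\tau_{m+1}}(t)\ge\frac{y^\gamma}2.$$

For the last inequality, use the term with $d_{m+1}\le y<d_m$. It has $\tau_{m+1}-t\ge y$ and $\epsilon_m\ge d_m^{\kappa+1}$.

On the support of $W_m$ we have $y\ge d_m/(8R_m)$. Hence $|W_m(t)|\le2^{-m-2}y^\gamma$ for large $k_m$. It follows that $\beta_\tau(t)\ge y^\gamma/4$, and $A_1$ holds with common constants.

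**Step 4: An information bound.** Fix $m$ and a cell of level $m$. The function $\bar\beta=v_{\tau_1}+\sum_{l<m}(G_l+W_l)$ is the same for all τ in this cell. Write

$$\beta_\tau-\bar\beta=G+W_m+W,\qquad G=\sum_{l\ge m}G_l,\qquad W=\sum_{l>m}W_l.$$

We bound $n_mQ$ at each of the three terms. In this step, $C$ depends only on $r$ and $u$.

First, $\|W\|_\infty\le1/n_m$, so $n_mQ(W)\le3$. By (A.6), the levels above $m$ satisfy $n_m\sum_{l>m}Q^{(l)}(f)\le\|f\|_2^2$. This is at most $C$ for $f=G$ and for $f=W_m$.

Next, $P_{k_m}G=0$. Hence $n_mQ^{(0)}(G)\le\|G\|_2^2\le C$, and $Q^{(l)}(G)=0$ for $1\le l<m$. The function $G$ vanishes on $[0,1/3]$. Taylor's formula and the vanishing moments of $u$ therefore give $|\ell_j(G)|\le C\omega^{-p}$. By (A.5),

$$n_mQ^{(m)}(G)\le C\omega^{-2p}\sum_j\eta_{m,j}^{-2}\le C.$$

For $W_m$, the vanishing moments give $|\langle W_m,\psi\rangle|\le\omega^{-D}\|\psi^{(D)}\|_\infty$ for every smooth ψ. The norms $\|L_j^{(D)}\|_\infty$ grow polynomially in $j$, and $e^{-\varphi(j)/2}\le e^{-2j}$. Thus

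$$n_m\sum_{0\le l<m}Q^{(l)}(W_m)\le C_m\omega^{-D},$$

where $C_m$ depends only on the earlier levels. This is at most one for large $k_m$. Finally, $\ell_j(W_m)=B_m\eta_{m,i}1\{j\ge i\}$ exactly. By (A.5),

$$n_mQ^{(m)}(W_m)\le2B_m^2\sum_{j\ge i}4^{i-j}+2\le5B_m^2.$$

Combining these bounds, the Kullback–Leibler divergence at sample size $n_m$ satisfies

$$\mathrm{KL}(P_{\beta_\tau},P_{\bar\beta})=\frac{n_m}2Q(\beta_\tau-\bar\beta)\le C_*B_m^2,\tag{A.8}$$

where $C_*$ depends only on $r$ and $u$.

**Step 5: Reduction to testing.** We have $\beta_\tau(t_0)=\bar\beta(t_0)+B_m\eta_{m,i}+W(t_0)$, with $|W(t_0)|\le1/n_m\le\eta_{m,i}$. Suppose that $B_m\ge8z+4$. By (A.7), the event in the definition of $\Pi_{n_m}(z)$ implies

$$\tfrac34B_m\eta_{m,i}\le\hat\vartheta-\bar\beta(t_0)\le\tfrac54B_m\eta_{m,i}.$$

These intervals are disjoint for different $i$. On this event, therefore, $\hat\vartheta$ identifies the subcell.

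Given the cell, the subcell is uniform over $R_m$ values. By (A.8) and convexity of the divergence, its mutual information with the data is at most $C_*B_m^2$. Fano's inequality, averaged over the cells, gives

$$\Pi_{n_m}(z)\le\frac{C_*B_m^2+\log2}{\log R_m}.$$

In cases (ii) and (iii), this tends to zero for every $z$. In case (i), choose $R$ so that it is at most ε. This is possible because $C_*$ depends on neither $R$ nor κ. ∎

### A.6. Proof of Proposition 2

For part (i), we have $Q(f)^{1/2}=\sup\{\langle f,\psi\rangle:\|\psi\|_*\le1\}$. In the Brownian case, $\psi(0)=0$ and $\|\psi\|_*=\|\psi'\|_2$, and we put $\nu=1$. In the Matérn case, ψ is defined on $\mathbb R$, and $\|\psi\|_*^2$ is a multiple of $\int(c_1^2+\xi^2)^\nu|\mathcal F\psi(\xi)|^2d\xi$, where $\mathcal F$ is the Fourier transform.

Let $\|f\|_H\le1$, and let ψ be a mollification of $f1_{[2h,1-2h]}$ at a small scale $h$. Then $\|f-\psi\|_2\le Ch^{1/2}$ and $\|\psi\|_*\le Ch^{-\nu}$. Hence $\|f\|_2^2\le Ch^{1/2}+Ch^{-\nu}Q(f)^{1/2}$. Optimizing over $h$ gives the inequality in $A_5$.

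Choose a smooth $V$ with compact support in $(0,1)$ and $V(t)=0$. Let it equal $1$ at the right endpoints and $-1$ at the left endpoints of $S$ in $(0,1)$. For small δ, the map $\Phi(x)=x+\delta V(x)$ is a diffeomorphism; call its inverse Ψ. If $f\in H_{S^\delta}$, then $f\circ\Phi\in H_S$. This function has the same value as $f$ at $t$, and $\|f\circ\Phi\|_H\le(1+C\delta)\|f\|_H$.

Moreover, $\langle f\circ\Phi,\psi\rangle=\langle f,(\psi\circ\Psi)\Psi'\rangle$. By the chain rule, the map $\psi\mapsto(\psi\circ\Psi)\Psi'$ has norm at most $1+C\delta$ for $\|\cdot\|_*$, in the Brownian case and for every integer $\nu\ge0$. For other ν, interpolation of weighted $L^2$ spaces (Stein and Weiss (1958)) bounds the norm by a geometric mean of the norms at the two adjacent integers. Thus $Q(f\circ\Phi)^{1/2}\le(1+C\delta)Q(f)^{1/2}$, and

$$\sigma_n(S^\delta,t)\le(1+C\delta)\,\sigma_n(S,t)\quad\text{for all }n.\tag{A.9}$$

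Theorem 2 (ii) now gives (3.2).

For part (ii), there is a set $E$ of positive measure in some interval $[-a,a]$, $a\ge1$, such that $Q(f)\ge c\int_E|\mathcal Ff|^2$. Let $\|f\|_H\le1$. On a subset of $E$ of at least half its measure, $|\mathcal Ff|\le CQ(f)^{1/2}$.

The Taylor polynomial of $\mathcal Ff$ of degree $2k-1$ has error at most $a^{2k}/(2k)!$ on $[-a,a]$. Apply the Remez inequality to its real and imaginary parts. This bounds the polynomial on $[-a,a]$ by $C^k\{Q(f)^{1/2}+1/(2k)!\}$, and hence bounds its coefficients in the same way with a larger $C$. The $j$th coefficient has modulus $|\int t^jf|/j!$. The coefficients of $L_0,\dots,L_k$ are at most $C^k$ in absolute value, so

$$\|P_kf\|_2\le C^k\{k!\,Q(f)^{1/2}+1/k!\}.$$

Therefore (2.1) holds with $\varphi(k)=4k+3k\log(k+1)$.

For part (iii), let $\varrho$ be the spectral density. Extend $f\in H_{S^\delta}$ by zero, and put $f_s(x)=f\{t+s(x-t)\}$ with $s=1+\delta/\mathrm{dist}(t,\mathcal T)$. For small δ we have $f_s\in H_S$, $f_s(t)=f(t)$, and $\|f_s\|_H\le s^r\|f\|_H$. Also,

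$$Q(f_s)=s^{-1}\int|\mathcal Ff(\xi)|^2\varrho(s\xi)\,d\xi\le Q(f).$$

Thus (A.9) holds, and (3.2) follows. ∎
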